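\documentclass[prb,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left<#1\right>}

\begin{document}

\title{Moving Rounding Marks and the Seat Bias of Ranked States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hyman and Tideman observed that rounding marks can move with the divisor without causing the Alabama or New States paradox. We ask whether moving marks can beat Webster's method on the traditional test of bias, which fixes the House size $H$, ranks the $n$ states by population, and compares expected seats with exact shares. Populations are drawn independently from a known distribution with a continuous positive density and finite variance, and $n$ and $H/n$ tend to infinity. For $H\sim\kappa n^{3/2}$ we find the least bias that divisor methods can achieve over a middle range of ranks. It is positive, and Webster's method attains it. If $\kappa$ is large enough, moving marks make the bias vanish for gamma distributions and, away from the extreme ranks, for lognormal distributions. If $\kappa$ is small they cannot. For exponential populations, removing the bias of every rank takes a House of order $n^{3/2}$ with moving marks, but of order greater than $n^2$ with a divisor method.
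\end{abstract}

\maketitle

\section{Introduction}
The seats of the U.S. House of Representatives are divided among the states after each census, and the oldest complaint about any rule for dividing them is that it favors large states or small ones. The traditional test of this complaint lines up the states by population and asks whether the state in each position receives, on average, its exact share of the House. Webster's method passes this test when the House grows and the number of states stays fixed. That is one reason it is regarded as the unbiased choice among methods that avoid the Alabama and New States paradoxes.

Hyman and Tideman \cite{HT} pictured apportionment as a slide rule whose rounding marks may move as the divisor changes. So long as no mark overtakes a state, both paradoxes are still avoided. They used this freedom to remove the bias of ``families'' of states at a fixed divisor. We ask what it can do on the traditional test. Can moving marks do better than Webster's? We find that they can. At a fixed House size the divisor is itself random, and a mark that moves with it can imitate a lottery. The ban on overtaking limits the speed of the marks, and so decides how large the House must be.

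Our theorems concern $n$ states drawn independently from a known distribution with a continuous positive density and finite variance, as $n$ and $H/n$ tend to infinity. In sections \ref{history} and \ref{rule} we review earlier work and define the methods. In sections \ref{limit} - \ref{small} we study Houses with $H\sim\kappa n^{3/2}$. We show that every divisor method retains a bias among the middle ranks, compute its least value, and show that Webster's method attains it. We also show that moving marks cannot remove the bias if $\kappa$ is small. In sections \ref{gamma} and \ref{lognormal} we construct moving marks that do remove it for larger $\kappa$, at all ranks for gamma distributions and at the middle ranks for lognormal distributions. Table \ref{summary} collects the results for exponential populations.

\begin{table}[!ht]
\centering
\caption{Least attainable bias of the worst rank, in seats, for exponential populations as $n\to\infty$ and $H/n\to\infty$.}
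\begin{tabular}{l c c}
House size & Divisor methods & Moving marks\\
\hline
$H/n^{3/2}\to0$ & at least $1/2$ & at least $1/2$\\
$H/n^{3/2}\to\kappa\le0.37$ & at least $1/2$ & positive\\
$H\ge0.58\,n^{3/2}$ and $H/n^2\to0$ & at least $1/2$ & $0$\\
$H/n^2\to c$ with $0<c<\infty$ & positive & $0$\\
$H/n^2\to\infty$ & $0$ & $0$\\
\end{tabular}
\label{summary}
\end{table}

\section{A Brief History of Seat Bias.}\label{history}
P\'olya \cite{Polya} studied the expected gains and losses of parties whose shares are uniformly distributed on the simplex. These are the shares produced by independent exponential populations. Schuster, Pukelsheim, Drton, and Draper \cite{SPDD} calculated the seat bias of each rank in this model and found it practically zero for Webster's method. Limit theorems for large Houses were proved by Drton and Schwingenschl\"ogl \cite{DS}, by Heinrich, Pukelsheim, and Schwingenschl\"ogl \cite{HPS} for more general distributions, and by Janson \cite{Janson} for fixed shares and a random House size. In these limits for the bias, the number of states is held fixed. We know of no earlier determination of how fast the House must grow with the number of states for the biases to vanish.

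Balinski and Young \cite{BY} argued for Webster's method as the unbiased divisor method. Methods with moving marks can be regarded as their rank-index methods with the homogeneity requirement dropped. Hyman and Tideman \cite{HT} showed that dropping it allows the marks to be fitted to a distribution of populations.

A lottery can give each state its exact share on average, as in Grimmett's method \cite{Grimmett}, and Cembrano et al. \cite{Cembrano} studied lotteries over divisor methods. Letting a continuous observation stand in for a lottery is an old idea in statistics \cite{DWW}. Our methods are deterministic, and their marks cannot consult the census directly, since that would invite the New States paradox. They learn about it only through the divisor.

\section{The Slide Rule at a Fixed House Size.}\label{rule}
Populations $v_1,\dots,v_n$ are drawn independently from a fixed density $p$ that is continuous and positive on $(0,\infty)$. Its cumulative distribution function is $I$. We choose units so that the mean is $1$, and we assume that the variance $\sigma^2$ is finite. Angle brackets denote expected values. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\tau$ is the centered normal density with standard deviation $\tau$.

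At divisor $D$, the $f$ family consists of the states with $f\le v/D<f+1$. It has a rounding mark $r(f,D)\in[f,f+1]$, which sits at population $m_f(D)=Dr(f,D)$. A state of population $v$ receives $s(v,D)$ seats, the number of marks with $m_f(D)\le v$. We call this a \emph{slide rule method} if the marks do not depend on the sample and every $m_f$ is continuous and nondecreasing in $D$. Such methods avoid the New States and Alabama paradoxes \cite{HT}. A \emph{divisor method} is one for which $r(f,D)$ does not depend on $D$.

To fill $H>n$ seats, we decrease $D$ until the total reaches $H$, at a divisor $D^*$. Tied seats may be awarded in any fixed order. Let $s_c$ be the number of seats of state $c$. If the total at some $D$ exceeds $H$, then $D\le D^*$ and $s_c\le s(v_c,D)$ for every $c$. If it falls short of $H$, both inequalities are reversed.

With $V=\sum v_c$, the exact share of state $c$ is $\hat q_c=Hv_c/V$. Number the ranks so that $v_{(1)}<\dots<v_{(n)}$. The \emph{seat bias} of rank $j$ is
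\begin{equation}
B_j=\av{s_{(j)}-\hat q_{(j)}}.
\end{equation}
Since $|s_c-v_c/D^*|\le1$, we have $|H-V/D^*|\le n$, and therefore
\begin{equation}\label{bounded}
|s_{(j)}-\hat q_{(j)}|\le1+\frac{nv_{(j)}}{V}\le1+\frac{n}{n-j+1}.
\end{equation}
We write $h=H/n$. In all limits, $n$ runs through some sequence tending to infinity and $h\to\infty$. The method may be chosen anew for each $n$ and $H$, in the lower bounds as well as in the constructions.

The unbiased marks of Hyman and Tideman are defined by $I(m_f(D))=\int_f^{f+1}I(qD)\,dq$. They are not unbiased for ranks, even at a fixed divisor. To see this, let $G(x)=\int_x^\infty(s(v,D)-v/D)p(v)\,dv$. Because each family is unbiased, $G$ vanishes at the multiples of $D$. Within a family it rises until the mark and falls afterwards, so it is positive everywhere else. A state is among the $j$ largest when its population exceeds $P$, the $j$th largest of the others. For every $D$ and every $1\le j<n$, the $j$ largest states therefore expect $n\av{G(P)}>0$ seats more than their total quota. Different marks will be needed.

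\section{The Bias of a Middle Rank.}\label{limit}
The population of a middle-ranked state varies from sample to sample by about $n^{-1/2}$, so its quota varies by about $h/\sqrt n$. This is comparable to the width of a family when
\begin{equation}\label{scale}
H/n^{3/2}\to\kappa,\qquad 0<\kappa<\infty.
\end{equation}
Assume this, and let $j/n\to u=I(\xi)$ with $0<u<1$. Put
\[
x_j=hI^{-1}(j/n),\qquad X_n=hv_{(j)}-x_j,\qquad Y_n=\frac{V-n}{\sigma\sqrt n}.
\]
Among these ranks the gaps $x_{j+1}-x_j$ are $O(h/n)$ and tend to zero.

The event $X_n\le t$ says that at least $j$ populations are at most $(x_j+t)/h$. The central limit theorem, applied jointly to this count and to $V$, shows that $(Y_n,X_n)$ converges in distribution to $(Y,\alpha Y+\omega Z)$. Here $Y$ and $Z$ are independent standard normal variables, and
\begin{equation}\label{alpha}
\alpha(\xi)=\frac{\kappa}{\sigma p(\xi)}\int_0^\xi(1-v)p(v)\,dv,\qquad
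\alpha^2+\omega^2=\frac{\kappa^2u(1-u)}{p(\xi)^2}.
\end{equation}
We have $\alpha>0$. We also have $\omega>0$, because the indicator of $v\le\xi$ is not a linear function of $v$. Writing $o_P(1)$ for a term that tends to zero in probability,
\begin{equation}\label{share}
\hat q_{(j)}=x_j+X_n-\kappa\sigma\xi Y_n+o_P(1).
\end{equation}
The limiting standard deviation of the exact share is thus
\begin{equation}
\tau(u)=\sqrt{(\alpha-\kappa\sigma\xi)^2+\omega^2}.
\end{equation}
It is proportional to $\kappa$. For exponential populations, $\alpha=\kappa\xi$ and $\tau^2=\kappa^2(e^\xi-1-\xi^2)$.

Next we locate the divisor. The expected number of seats of one state at divisor $D$ is
\begin{equation}\label{sbar}
\bar s(D)=\sum_f\bigl(1-I(m_f(D))\bigr)=\frac1D+\bar E(D),
\end{equation}
where the mean rounding error satisfies $|\bar E|\le1$. The function $\bar s$ is continuous and nonincreasing. For each real $y$ and large $n$ we can therefore choose $D_y$, increasing in $y$, with
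\begin{equation}\label{Dy}
\bar s(D_y)=h-\kappa\sigma y,\qquad\text{that is,}\qquad \frac1{D_y}=h-\kappa\sigma y-\bar E(D_y).
\end{equation}
The part of the slide rule that matters to rank $j$ is described by
\begin{equation}
A_n(y,x)=s\left(\frac{x_j+x}{h},D_y\right)-x_j,
\end{equation}
which is nonincreasing in $y$ and nondecreasing in $x$.

\begin{lemma}\label{formula}
Assume Eq.~(\ref{scale}) and $j/n\to I(\xi)\in(0,1)$. For any slide rule methods, every subsequence has a further subsequence along which $A_n$ converges to a function $A$, monotone in each variable, at all continuity points of $A$. Along it,
\[
|A(y,x)-x+\kappa\sigma\xi y|\le1+\xi\qquad\text{and}\qquad B_j\to\av{A(Y,\alpha Y+\omega Z)}.
\]
\end{lemma}

By Eq.~(\ref{Dy}), the quota that is rounded in $A_n$ is
\begin{equation}\label{local}
\frac{x_j+x}{hD_y}=x_j+x-\kappa\sigma\xi y-\xi\bar E(D_y)+o(1).
\end{equation}
This gives the stated bound in the limit. A diagonal argument makes $A_n$ converge at all rational points, and monotonicity gives convergence at every continuity point of a monotone extension $A$. Almost every point is a continuity point, since each line of slope $-1$ contains only countably many exceptions.

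The variable $s(v,D_y)-hv$ has mean $-\kappa\sigma y$ and is $O(1+v)$, so its variance is bounded. Hence
\[
\frac1n\sum_c s(v_c,D_y)=h+\kappa\sigma(Y_n-y)+o_P(1).
\]
Fix $\delta>0$. Except with probability tending to zero, $Y_n>y+\delta$ implies $s_{(j)}-x_j\le A_n(y,X_n)$, and $Y_n<y-\delta$ implies the reverse inequality. Apply this to each $y$ in a finite rational grid of mesh $\delta$, and round $X_n$ to the same grid. This traps $s_{(j)}-x_j$ between the values of $A_n$ at two grid points near $(Y_n,X_n)$. The limit $(Y,X)$ of that pair has a density. Refining and enlarging the grid, and using Eq.~(\ref{share}), we find that $s_{(j)}-\hat q_{(j)}$ converges in distribution to $A(Y,X)-X+\kappa\sigma\xi Y$. By Eq.~(\ref{bounded}) the expected values converge too, which proves the lemma.

\section{Divisor Methods.}\label{divisor}
The rounding error of a divisor method is a sawtooth function $E(q)$, with slope $-1$ and a unit jump at each mark. Webster's error is $E_W(q)=\lfloor q+1/2\rfloor-q$. Smoothing it with a normal density leaves a wave of height
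\begin{equation}
\Psi(\tau)=\max_x\,(E_W*\varphi_\tau)(x)=\max_x\sum_{l\ge1}\frac{e^{-2\pi^2l^2\tau^2}}{\pi l}\sin2\pi lx.
\end{equation}
The function $\Psi$ is continuous and positive, and decreases from $1/2$ toward $0$. Some values are shown in Table \ref{psi}.

\begin{table}[!ht]
\centering
\caption{Height of Webster's smoothed rounding error.}
\begin{tabular}{l c c c c c}
$\tau$ & 0.05 & 0.1 & 0.2 & 0.3 & 0.5\\
\hline
$\Psi(\tau)$ & 0.38 & 0.29 & 0.145 & 0.054 & 0.0023\\
\end{tabular}
\label{psi}
\end{table}

\begin{theorem}\label{best}
Assume Eq.~(\ref{scale}), and let $0<u_1<u_2<1$. For any divisor methods,
\[
\liminf_{n\to\infty}\ \max_{u_1n\le j\le u_2n}|B_j|\ \ge\ \max_{u_1\le u\le u_2}\Psi(\tau(u))>0.
\]
For Webster's method, and for the unbiased marks of Hyman and Tideman, the maximum on the left converges to the maximum on the right.
\end{theorem}

We first show that no arrangement of marks smooths out better than equal spacing. Give the negative families arbitrary marks, so that $E$ is defined on the whole line.

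\begin{lemma}\label{wave}
For $\tau,\eta>0$ there is an $L_0$ such that, for any marks, the maximum and minimum of $E*\varphi_\tau$ on any interval of length $L_0$ differ by at least $2\Psi(\tau)-\eta$.
\end{lemma}

Suppose first that $r(f+L)=r(f)+L$ for all $f$. Here we use a count of sign changes that is familiar from the theory of optimal quadrature \cite{Zh}. Convolution with a normal density does not increase the number of sign changes of a bounded function \cite{Karlin}. The same is true of the number per period of a periodic function, as one sees by cutting it off after many periods.

If the range of $E*\varphi_\tau$ were shorter than $2\Psi(\tau)$, we would have $|E*\varphi_\tau-c|<\Psi(\tau)$ for some constant $c$. Let $E_0$ be the translate of $E_W$ that jumps at $r(0)$. In each period $L$, the function $E_0*\varphi_\tau$ takes the values $\Psi$ and $-\Psi$ alternately $2L$ times. Thus $(E-E_0-c)*\varphi_\tau$ has at least $2L$ sign changes per period. But $E-E_0-c$ is a step function that steps down only at the jumps of $E_0$, and one of these is cancelled by the mark $r(0)$. It has at most $L-1$ downward steps per period, hence at most $2L-2$ sign changes. This is a contradiction.

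For general marks, choose an integer $N$ and a $\delta>0$ with the following property. If two sets of marks agree to within $\delta$ in all families within distance $N$ of $x$, their smoothed errors at $x$ differ by at most $\eta/2$. By the pigeonhole principle, any sufficiently long interval contains integers $f_1$ and $f_2>f_1+N+1$ such that
\[
\bigl|(r(f_1+i)-f_1)-(r(f_2+i)-f_2)\bigr|\le\delta\qquad\text{for }|i|\le N+1.
\]
Repeat the marks of families $f_1,\dots,f_2-1$ periodically. This changes the smoothed error on $[f_1,f_2]$ by at most $\eta/2$, so the lemma follows from the periodic case.

To prove Theorem \ref{best}, put $b=\bar E(1/h)$. Since $hD_y\to1$, the densities of $hv$ and $v/D_y$ differ by $o(1)$ in $L^1$. For a divisor method this gives $\bar E(D_y)=b+o(1)$. By Eq.~(\ref{local}), any limit $A$ then depends only on $x-\kappa\sigma\xi y$, and Lemma \ref{formula} becomes
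\begin{equation}\label{divbias}
B_j=(E*\varphi_{\tau(u)})(x_j-\xi b)-\xi b+o(1).
\end{equation}
This holds for every sequence of ranks with $j/n\to u$, so it holds uniformly for $|j/n-u|\le n^{-1/4}$. The corresponding $x_j$ fill an interval of growing length with vanishing gaps, and $E*\varphi_\tau$ has a slope bounded independently of the marks. By Lemma \ref{wave}, two of these biases differ by at least $2\Psi(\tau(u))-o(1)$. Taking any $u$ in $(u_1,u_2)$ proves the lower bound.

For Webster's method $b\to0$, because $E_W$ is periodic with mean zero. Equation (\ref{divbias}) then gives $|B_j|\le\Psi(\tau(u))+o(1)$. For the marks of Hyman and Tideman, $\bar E=0$. Also, since $p$ is continuous and positive, $r(f,D)-f\to1/2$ when $D\to0$ and $fD\to\xi$. Their limit functions $A$ are therefore the same as Webster's, which completes the proof.

\section{Houses That Are Too Small.}\label{small}
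Moving marks can escape Theorem \ref{best} only by moving an appreciable distance over the likely values of $D^*$. But every movement of a mark changes the total number of seats, so the amount of movement is limited.

\begin{theorem}\label{lower}
Consider any slide rule methods.

(a) If $H/n^{3/2}\to0$, then $\liminf\max_j|B_j|\ge1/2$.

(b) Assume Eq.~(\ref{scale}), and suppose that $B_j\to0$ whenever $j/n$ has a limit in $(0,1)$. Then
\begin{equation}\label{necessary}
\int_{\{v:\ \alpha(v)<\varphi(0)\}}\bigl(\alpha(v)+\varphi(0)\bigr)p(v)\,dv\le\kappa\sigma.
\end{equation}
\end{theorem}

As $\kappa\to0$ the left side tends to $\varphi(0)$, so the condition fails for all small $\kappa$. For exponential populations it reads $x(e^x-2)\le1$ with $x=\varphi(0)/\kappa$, which requires $\kappa>0.37$.

To prove (a), fix $\delta>0$ and choose $D_-<D_+$ with $\bar s(D_\pm)=h\mp\delta$. The variance of $s(v,D_\pm)$ is $O(h^2)=o(n)$, so $D_-\le D^*\le D_+$ with probability tending to one. By Eq.~(\ref{sbar}), the numbers $I(m_f(D_+))-I(m_f(D_-))$ sum to $2\delta$. Hence some $f\in[h,2h]$ has $h(m_f(D_+)-m_f(D_-))\le C\delta$, where $C$ depends only on $p$. Choose ranks $j$ and $j'$ with
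\[
x_j=hm_f(D_-)-\delta+o(1),\qquad x_{j'}=hm_f(D_+)+\delta+o(1).
\]
Since $h/\sqrt n\to0$, both $hv_{(j)}$ and $\hat q_{(j)}$ equal $x_j+o_P(1)$, and likewise for $j'$. With probability tending to one, the mark separates the two states while their exact shares differ by at most $(C+3)\delta$. By Eq.~(\ref{bounded}), $B_{j'}-B_j\ge1-(C+3)\delta-o(1)$. This proves (a).

For (b), fix $\ell>0$ and $\xi$ with $\alpha=\alpha(\xi)<\varphi(\ell)$, and let $f=\lfloor h\xi\rfloor$. We claim that
\begin{equation}\label{travel}
\liminf\ h\bigl(m_f(D_\ell)-m_f(D_{-\ell})\bigr)\ge2\ell\bigl(\alpha+\varphi(\ell)\bigr).
\end{equation}
Choose $j$ with $x_j-f\to0$. The functions $hm_f(D_y)-x_j$ are nondecreasing and locally bounded in $y$. From any subsequence we can extract one along which they converge pointwise to a function $M(y)$, and along which $A_n\to A$.

For any real $t$ there are ranks $j'$ with $x_{j'}-x_j\to t$, and their limit function is $A(y,x+t)-t$. Their biases tend to zero. By Lemma \ref{formula}, the bounded function
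\[
t\mapsto\av{A(Y,t+\alpha Y)}-t
\]
has zero convolution with $\varphi_\omega$. It must vanish almost everywhere, since the Fourier transform of $\varphi_\omega$ has no zeros. The mark contributes a unit jump to $A$, so for almost all $t_1<t_2$,
\[
\Pr\bigl(t_1<M(Y)-\alpha Y<t_2\bigr)\le\av{A(Y,t_2+\alpha Y)-A(Y,t_1+\alpha Y)}=t_2-t_1.
\]
Thus $M(Y)-\alpha Y$ has density at most one.

Let $M$ be differentiable at $y$. A short interval of length $\delta$ about $y$ has probability $(\varphi(y)+o(1))\delta$, and $M(y)-\alpha y$ maps it into an interval of length $(|M'(y)-\alpha|+o(1))\delta$. Hence $|M'(y)-\alpha|\ge\varphi(y)$. When $|y|\le\ell$, the alternative $M'(y)\le\alpha-\varphi(y)$ would make $M'$ negative. So $M'\ge\alpha+\varphi(\ell)$ almost everywhere on $[-\ell,\ell]$. A nondecreasing function gains at least the integral of its derivative, which proves Eq.~(\ref{travel}).

Finally, Eqs.~(\ref{sbar}) and (\ref{Dy}) give
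\[
2\ell\kappa\sigma=\int_0^\infty h\Bigl[I\bigl(m_{\lfloor h\xi\rfloor}(D_\ell)\bigr)-I\bigl(m_{\lfloor h\xi\rfloor}(D_{-\ell})\bigr)\Bigr]d\xi.
\]
Apply Fatou's lemma and Eq.~(\ref{travel}), divide by $2\ell$, and let $\ell\to0$. The result is Eq.~(\ref{necessary}).

In the next two sections we show that a larger multiple of $n^{3/2}$ leaves enough room.

\section{Gamma Distributions.}\label{gamma}
Let $p(v)\propto v^{k-1}e^{-kv}$ with $k>0$, and let $v_{1/2}$ be the median. For these distributions the fractions $w_c=v_c/V$ are independent of $V$. The divisor is close to $V/H$, so it can serve as a lottery ticket. We let the marks below the median sweep their families in one direction and those above it sweep in the other, so that their effects on the total cancel. Put $f_0=\lceil hv_{1/2}\rceil$ and $U(D)=\Pr(V\le HD)$, and define
\begin{equation}\label{gammamarks}
r(f,D)=\begin{cases}f+U(D),&f<f_0,\\ f+1-U(D),&f\ge f_0.\end{cases}
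\end{equation}
The function $U$ is computed from the distribution, before any census is taken.

\begin{theorem}\label{gammathm}
For gamma populations, suppose that
\begin{equation}\label{enough}
H\ge\frac1{v_{1/2}}\sqrt{\frac{k}{2\pi}}\;n^{3/2}.
\end{equation}
Then Eq.~(\ref{gammamarks}) defines a slide rule method, and $\max_j|B_j|=O(n^{-\eta}\log n)$ with $\eta=\min(k,1)/4$.
\end{theorem}

For exponential populations the coefficient in Eq.~(\ref{enough}) is $1/(\sqrt{2\pi}\log2)\approx0.576$. With $50$ states the condition is $H\ge204$.

The total $V$ has a gamma distribution of shape $kn$, so Stirling's inequality gives
\begin{equation}\label{speed}
0\le DU'(D)\le\frac{(kn)^{kn}e^{-kn}}{\Gamma(kn)}\le\sqrt{\frac{kn}{2\pi}}\le f_0.
\end{equation}
For $f\ge f_0$ we get $m_f'=r-DU'\ge0$, and for $f<f_0$ the mark $m_f$ is plainly increasing. This is therefore a slide rule method.

Let $\Delta=n^{1-\eta}$. We show that, except with probability $O(e^{-c\sqrt n})$ for some $c>0$,
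\begin{equation}\label{bracket}
\frac{V}{H+\Delta}\le D^*\le\frac{V}{H-\Delta}.
\end{equation}
Condition on $V$. At either of these two divisors the marks are then fixed. The quotas $(H\pm\Delta)w_c$ are distributed as independent gamma variables of shape $k$ and mean $h\pm n^{-\eta}$, conditioned on their sum being equal to its mean.

Consider one such variable $q$ without the conditioning. Averaging its density over each family changes the density in $L^1$ by at most $2\Pr(q<1)$ plus its variation on $[1,\infty)$. This is $O(h^{-\min(k,1)})$. After averaging, the mean rounding error is
\[
\left(\tfrac12-U\right)\bigl(\Pr(q<f_0)-\Pr(q\ge f_0)\bigr)=O(1/h).
\]
The mean rounding error of $q$ is thus $O(n^{-2\eta})$.

Conditioning on the sum multiplies the joint density of $i\le\lceil n/2\rceil$ of the variables by a bounded factor. Indeed, the factor is at most the largest value of the density of a sum of $n-i$ variables, divided by the density of the full sum at its mean, and both have order $1/(h\sqrt n)$. Apply Hoeffding's inequality to each half of the states. Except with probability $O(e^{-c\Delta^2/n})$, the total rounding error is smaller than $\Delta$ in absolute value. The totals at the two divisors then lie on opposite sides of $H$, which proves Eq.~(\ref{bracket}).

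Now let $\tilde s(q)$ count the marks $r(f,V/H)$ that are at most $q$. The number $U(V/H)$ is uniform on $[0,1]$ and independent of the $w_c$. Given the $w_c$, each of these marks is uniform on its family, so $\tilde s(q)$ has mean $\max(q,0)$. In particular $\av{\tilde s(\hat q_{(j)})}=\av{\hat q_{(j)}}$.

When Eq.~(\ref{bracket}) holds, $|v_c/D^*-\hat q_c|\le\Delta w_c$. By Eq.~(\ref{speed}), we also have $|U(D^*)-U(V/H)|=O(\sqrt n\,\Delta/H)=O(n^{-\eta})$. Hence, for a suitable constant $C$,
\[
\tilde s(\hat q_c-\delta_c)\le s_c\le\tilde s(\hat q_c+\delta_c),\qquad \delta_c=\Delta w_c+Cn^{-\eta}.
\]
Using Eq.~(\ref{bounded}) on the exceptional event, we obtain $|B_j|\le2\av{\delta_{(j)}}+O(ne^{-c\sqrt n})$. Independence gives $\av{w_{(n)}}=\av{v_{(n)}}/n=O(n^{-1}\log n)$, and Theorem \ref{gammathm} follows.

In P\'olya's model, divisor methods need a much larger House to do the same.

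\begin{theorem}\label{square}
For exponential populations, there are divisor methods with $\max_j|B_j|\to0$ if and only if $H/n^2\to\infty$. If $H/n^2\to0$, then $\liminf\max_j|B_j|\ge1/2$ for any divisor methods.
\end{theorem}

We use the standard representation $v_{(j)}=\sum_{i\le j}T_i/(n-i+1)$, where the $T_i$ are independent standard exponential variables with sum $V$. Suppose that $H/n^2\to c<\infty$ along a subsequence. We may assume that every mark converges, and we let $E$ be the rounding error of the limiting marks. Since $|H-V/D^*|\le n$, the quota of each state at $D^*$ is $1+o(1)$ times its exact share.

If $c=0$, fix $x>0$ and take $j=\lceil xn^2/H\rceil$. Then $j\to\infty$, $j/n\to0$, and $\hat q_{(j)}\to x$ in probability. By Eq.~(\ref{bounded}), $B_j\to E(x)$ unless $x$ is a limiting mark. The supremum of $|E(x)|$ over the remaining $x$ is at least $1/2$.

If $c>0$, then for each fixed $j$ the share $\hat q_{(j)}$ converges in distribution to $c(T_1+\dots+T_j)$, so
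\[
B_j\to\frac1{(j-1)!}\int_0^\infty E(ct)\,t^{j-1}e^{-t}dt.
\]
If all these limits were zero, the Laplace transform of $E(ct)$ would vanish at $1$ with all its derivatives. This would force $E=0$ almost everywhere, which is impossible.

Conversely, let $H/n^2\to\infty$ and use Webster's method. The proof of Eq.~(\ref{bracket}) applies with $U=1/2$. Outside the exceptional event, $s_{(j)}$ lies between the roundings of $(H\pm\Delta)w_{(j)}$. The sorted fractions are uniform on a convex set, so $w_{(j)}$ has a log-concave density. Such a density is unimodal, and is at most the reciprocal of its standard deviation \cite{LV}. Write $w_{(j)}=\sum_i a_iT_i/V$. Its variance is $\sum_i(a_i-\bar a)^2/(n(n+1))$, where $\bar a$ is the average coefficient, and two of the $a_i$ differ by at least $1/n$. The density of $(H\pm\Delta)w_{(j)}$ therefore has variation $O(n^2/H)$. Since $E_W$ has a bounded antiderivative, its mean under this density is $O(n^2/H)$. So $\max_j|B_j|=O(n^2/H+n^{-1/4}\log n)$, which tends to zero.

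\section{Lognormal Distributions.}\label{lognormal}
Hyman and Tideman found the lognormal distribution to be a reasonable description of recent censuses. Here the shares are not independent of the total, and the marks must be shaped to allow for the dependence.

\begin{theorem}\label{lnthm}
For each lognormal distribution there is a $\kappa_1$ with the following property. If $H/n^{3/2}\to\kappa$ with $\kappa_1\le\kappa<\infty$, there are slide rule methods for which $\max_{u_1n\le j\le u_2n}|B_j|\to0$ for all $0<u_1<u_2<1$.
\end{theorem}

Put $\lambda_v=\kappa\sigma v-\alpha(v)$, which is $\kappa$ times a fixed smooth function of $v$. Let $\sigma_0$ be the standard deviation of $\log v$, and let $z=\Phi^{-1}(I(v))$. Equation (\ref{alpha}) gives
\[
\frac{\alpha(v)}{v}=\frac{\kappa\sigma_0}{\sigma}\,\frac{\Phi(z)-\Phi(z-\sigma_0)}{\varphi(z)}=\frac{\kappa\sigma_0}{\sigma}\int_0^{\sigma_0}e^{zt-t^2/2}dt.
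\]
This increases strictly from $0$ to $\infty$. So there is a $v_0$, independent of $\kappa$, with $\lambda_v>0$ below $v_0$ and $\lambda_v<0$ above it.

We will displace the mark near population $v$ from its midpoint by an amount $\rho_v(y)$. The four conditions below keep it in its family, keep it from overtaking a state, remove its bias, and balance the total number of seats.

\begin{lemma}\label{shape}
For large $\kappa$ there are functions $\rho_v(y)$, Lipschitz in $y$ uniformly in $v$ and continuous in $v\ne v_0$, such that

(i) $|\rho_v|\le1/2$,

(ii) $\rho_v'\ge-\kappa\sigma v$ almost everywhere,

(iii) $\lambda_vY+\rho_v(Y)$ has mean zero and is uniformly distributed modulo one,

(iv) $\int\rho_v(y)p(v)\,dv=0$ for every $y$.

\noindent Moreover $\rho_{v_0}=\Phi-1/2$, and the one-sided limits of $\rho_v$ at $v_0$ are $\pm(\Phi-1/2)$.
\end{lemma}

We begin with a way to obtain (iii). Let $\psi(t)=E_W(t+1/2)$, the sawtooth that jumps at the integers. Let $W$ be an odd, strictly monotone function such that $W$ and its inverse are Lipschitz, and put
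\[
F(x)=x+\av{\psi(x-W(Y))}=\tfrac12+\av{\lfloor x-W(Y)\rfloor}.
\]
Then $F$ is odd, continuous, and nondecreasing, and $F(x+1)=F(x)+1$. On $[0,1]$ it is the distribution function of $W(Y)$ modulo one. Therefore $F(W(Y))$ has mean zero and is uniform modulo one.

To obtain (iv) we reserve a band of populations as a counterweight. Choose a compact interval $J\subset(0,v_0)$ on which $d\lambda_v/dv\ne0$, and a smooth $\chi\ge0$ supported in $J$ with $\int\chi p\,dv=1$. Neither choice depends on $\kappa$. Let $\mathcal G$ be the set of odd functions $g$ with $|g|\le1/(4\max\chi)$ and Lipschitz constant at most $\sqrt\kappa$. For $g\in\mathcal G$ and $v\ne v_0$ define
\begin{eqnarray}
W_v(y)&=&\lambda_vy+\chi(v)g(y),\nonumber\\
\varepsilon_v(y)&=&\av{\psi(W_v(y)-W_v(Y))},\\
\rho_v(y)&=&\chi(v)g(y)+\varepsilon_v(y).\nonumber
\end{eqnarray}
On $J$ we have $W_v'=\lambda_v(1+O(\kappa^{-1/2}))$, so for large $\kappa$ every $W_v$ is of the kind just considered. With $F_v$ the corresponding $F$, we have $\lambda_vy+\rho_v(y)=F_v(W_v(y))$. This gives (iii).

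Outside $J$, $\varepsilon_v(y)=(\psi*\varphi_{|\lambda_v|})(\lambda_vy)$. Since $|\psi|\le1/2$ and $\int|\varphi_\tau'|=2\varphi(0)/\tau$,
\begin{equation}\label{outside}
|\varepsilon_v|\le\Psi(|\lambda_v|),\qquad|\varepsilon_v'|\le\varphi(0).
\end{equation}
As $\lambda_v\to0$ from either side, $\psi(\lambda_v(y-Y))\to\pm\frac12\,\mathrm{sign}(y-Y)$, which gives the one-sided limits at $v_0$. Inside $J$, the density of $W_v(Y)$ is within a factor $1+O(\kappa^{-1/2})$ of $\varphi(W_v^{-1})/\lambda_v$, whose variation is $O(1/\kappa)$. So there $\varepsilon_v=O(\kappa^{-1/2})$, and $F_v'$ is bounded.

These estimates give (i) and the uniform Lipschitz bound, and continuity in $v$ follows from dominated convergence. For $v<v_0$ the function $F_v(W_v(y))$ is nondecreasing, so $\rho_v'\ge-\lambda_v\ge-\kappa\sigma v$. For $v>v_0$, Eq.~(\ref{outside}) gives (ii) once $\kappa\sigma v_0\ge\varphi(0)$.

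Condition (iv) says that $g$ is a fixed point of the map
\[
g\mapsto-\int\varepsilon_v\,p(v)\,dv.
\]
The set $\mathcal G$ is convex, and compact under locally uniform convergence. We show that for large $\kappa$ the map takes $\mathcal G$ into itself. It is then continuous by dominated convergence, and the Schauder--Tychonoff theorem provides the fixed point.

The image of $g$ is odd. It is bounded by $O(\kappa^{-1/2})+\int\Psi(|\lambda_v|)p\,dv$, which tends to zero as $\kappa\to\infty$. Populations outside $J$ contribute at most $\varphi(0)$ to its Lipschitz constant. Those inside $J$ contribute the function $-\av{K(y,Y)}$, where
\[
K(y,z)=\int_J\psi(\Lambda(v))p(v)\,dv,\qquad\Lambda(v)=W_v(y)-W_v(z).
\]
For $y\ne z$ we can write $\Lambda(v)=(y-z)(\lambda_v+\theta\chi(v))$ with $|\theta|\le\sqrt\kappa$. So on $J$ the function $\Lambda$ has no zero, $|\Lambda|$ and $|\Lambda'|$ have order $\kappa|y-z|$, and $\Lambda''=O(\kappa|y-z|)$. It follows that $K$ is locally Lipschitz in $y\ne z$, and for almost every $y$,
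\[
\frac{\partial K}{\partial y}=\sum_{v\in J:\ \Lambda(v)\in\mathbb Z}\frac{W_v'(y)p(v)}{|\Lambda'(v)|}-\int_JW_v'(y)p(v)\,dv.
\]
With $\Lambda$ as the variable, this is the difference between a Riemann sum of unit step and its integral. The function being summed has maximum and variation $O(1/|y-z|)$, so the difference is $O(1/|y-z|)$. When $|y-z|$ is less than a small multiple of $1/\kappa$, the sum is empty and the integral is $O(\kappa)$. At $y=z$ the function $K$ jumps by at most one. The Lipschitz constant of $\av{K(y,Y)}$ is therefore at most
\[
\varphi(0)+C\sup_y\av{\min(\kappa,|y-Y|^{-1})}=O(\log\kappa).
\]
For large $\kappa$ the two contributions total less than $\sqrt\kappa$. This proves the lemma.

The marks for Theorem \ref{lnthm} are $r(0,D)=1/2$ and, for $f\ge1$,
\begin{equation}
r(f,D)=f+\frac12+\rho_{f/h}(t(D)),\qquad t(D)=\frac{h}{\kappa\sigma}\log(hD).
\end{equation}
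By (i), each mark lies in its family. By (ii), $m_f'=r+h\rho_{f/h}'/(\kappa\sigma)\ge r-f\ge0$. So this is a slide rule method.

By Eq.~(\ref{Dy}), $t(D_y)=y+\bar E(D_y)/(\kappa\sigma)+o(1)$, which is bounded. Averaging $p$ over each family changes it by $o(1)$ in $L^1$, and the average rounding error over the $f$ family is $-\rho_{f/h}(t(D))$. Hence
\[
\bar E(D_y)=-\int\rho_v(t(D_y))p(v)\,dv+o(1)=o(1)
\]
by (iv), and $t(D_y)\to y$.

Let $j/n\to I(\xi)\in(0,1)$, and pass to a subsequence along which the fractional part of $x_j$ tends to a number $a$. For $f-x_j$ bounded,
\[
hm_f(D_y)=f+\tfrac12+\alpha y+\lambda_\xi y+\rho_{f/h}(y)+o(1).
\]
If $\xi\ne v_0$, put $S=\lambda_\xi Y+\rho_\xi(Y)$. Counting the marks below the state gives
\[
A(Y,\alpha Y+\omega Z)=\omega Z-S+E_W(a+\omega Z-S)
\]
almost surely. By (iii) and the independence of $Y$ and $Z$, this has mean zero. If $\xi=v_0$, then along a further subsequence each nearby mark, less $\alpha Y$, tends to $f+\frac12\pm(\Phi(Y)-\frac12)$. With either sign this is uniform on $[f,f+1]$, so $A(Y,\alpha Y+\omega Z)$ has conditional mean $\omega Z$ given $Z$. In both cases Lemma \ref{formula} gives $B_j\to0$, and Theorem \ref{lnthm} follows.

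\section{Conclusion.}
When the number of states is large and the House has about $\kappa n^{3/2}$ seats, every divisor method is biased for some middle ranks, and Webster's method makes the worst of these biases as small as a divisor method can. Marks that move with the divisor can do better while avoiding the Alabama and New States paradoxes. For large enough $\kappa$ they remove the limiting bias of every rank for gamma populations, and of every middle rank for lognormal populations. For small $\kappa$ no slide rule method does so.

These are limit theorems, and we make no numerical claim about the bias for fifty states. Our marks require the distribution, including its scale, to be known in advance. They are tuned to one number of states and one House size, although they avoid the two paradoxes at all others. We claim no immunity to the population paradox. We have not treated the extreme ranks of lognormal populations, and for exponential populations we have located the least workable $\kappa$ only between $0.37$ and $0.58$.

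\end{document}
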